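\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RBM}{\operatorname{RBM}}

\title{\Large\bf Dimension and Identifiability of Discrete\\ Restricted Boltzmann Machines on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove that the dimension of a restricted Boltzmann machine, with any bipartite graph and any finite state spaces, is given by a minimum formula in the Jacobian ranks of its individual hidden units. For non-binary visible units the formula becomes a minimum cut, provided each hidden unit is binary with at least three neighbors or has large enough degree. Local identifiability is then equivalent to Hall's matching condition. For binary machines Hall's condition is sufficient up to a factor that is nearly linear in the hidden degrees. We also give a condition on pairs of visible units under which a generic distribution determines the graph, the numbers of hidden states, and the weights, among all machines with at most as many parameters. Logarithmic hidden degrees suffice for this on every graph.
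\end{abstract}

\section{Introduction}

A restricted Boltzmann machine (RBM) models visible variables by a product of experts, with one expert for each hidden variable. \citet{MM15} developed the theory of RBMs whose units have arbitrary finite state spaces. In these models each expert is a na\"ive Bayes model. The states of one hidden unit exclude each other, whereas the states of different units combine freely. Two questions decide whether this structure can be estimated from data. How many of the parameters affect the distribution? And does the distribution determine the hidden units, their states, and their connections?

The first question has been studied for complete bipartite graphs \citep{CMS10,MM15,MM17,AMO25}. Those results do not transfer to sparse or locally connected machines, which form special loci in the parameter space of the complete one. Sparse machines also show a new effect: a group of hidden units can exhaust the interactions available to it while the model is far from filling the probability simplex. Results on the second question have relied on the uniqueness of a tensor decomposition with one term for each joint hidden state \citep{OV23}, or on visible units that are attached to a single hidden unit \citep{Gu25}.

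In this paper we treat both questions for arbitrary graphs. Our main result says that experts can interfere with each other in only one way, by jointly filling a sum of interaction spaces. The proof has two parts. A product of subvarieties of a torus loses dimension only through its stabilizer. For a graphical model this stabilizer is invariant under relabeling the visible states, and there are only finitely many invariant subtori. The resulting formula reduces the dimension of any machine to ranks of single hidden units. A functional equation then takes us from dimension to global identifiability.

\medskip

Section~\ref{sec:prelim} fixes notation and reviews earlier results, and Section~\ref{sec:model} defines the models. Section~\ref{sec:stab} proves the general formula (Theorem~\ref{thm:formula}). Section~\ref{sec:dim} derives a criterion valid for all state spaces (Theorem~\ref{thm:local}), the minimum cut formula for non-binary visible units (Theorem~\ref{thm:cut}), and matching conditions for binary units (Theorem~\ref{thm:binary}). In the binary case a gap remains between the necessary and the sufficient conditions, and Example~\ref{ex:hexagon} shows an obstacle to closing it. Section~\ref{sec:ident} proves the identifiability of the architecture and the weights (Theorem~\ref{thm:ident} and Corollary~\ref{cor:ident}).

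\section{Preliminaries}\label{sec:prelim}

\subsection{Interaction spaces}

Let $\Xcal_i$ be a set of $r_i\geq2$ states for each $i\in[n]$. For $N\subseteq[n]$ put $\Xcal_N=\prod_{i\in N}\Xcal_i$, and put $\Xcal=\Xcal_{[n]}$. Splitting each $\C^{\Xcal_i}$ into the constants and the functions of mean zero gives the orthogonal decomposition
\[
\C^\Xcal=\bigoplus_{\lambda\subseteq[n]}V_\lambda,\qquad \dim V_\lambda=\prod_{i\in\lambda}(r_i-1).
\]
For a family $U$ of subsets we write $V_U=\bigoplus_{\lambda\in U}V_\lambda$, and $\pi_U$ for the projection onto $V_U$. The \emph{relabeling group} $\prod_i\operatorname{Sym}(\Xcal_i)$ acts on $\C^\Xcal$. The space $V_\lambda$ is the tensor product of the standard representations of the factors $i\in\lambda$. These representations are irreducible and pairwise non-isomorphic, so the invariant subspaces of $\C^\Xcal$ are exactly the spaces $V_U$.

We call a function $\ell(x)=\ell_0+\sum_{i\in N}\ell_i(x_i)$ \emph{additive}. These functions form a space $L_N$ of dimension $1+\sum_{i\in N}(r_i-1)$. Let $d=\dim L_{[n]}$. An \emph{interaction} is a subset of $[n]$ with at least two elements, and $\Ical$ is the family of all interactions.

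\subsection{Complete bipartite graphs}

Consider $m$ hidden units with $s_1,\ldots,s_m$ states, each connected to all visible units. Extending the tropical method of \citet{CMS10} gives the following.

\begin{theorem}[\citet{MM15}]\label{thm:old}
Suppose that $\Xcal$ contains disjoint Hamming balls of radii $2s_j-3$, $j\in[m]$, and that no non-zero additive function vanishes on the complement of their union. Then the dimension of the model equals its number of parameters.
\end{theorem}

For binary units the problem is solved.

\begin{theorem}[\citet{MM17}]
If all units are binary, the model has dimension $\min\{2^n-1,(n+1)(m+1)-1\}$.
\end{theorem}

The proof compares the machine with one large na\"ive Bayes model. \citet{AMO25} extend this comparison to Hadamard products of secant varieties of any one toric variety.

\subsection{Identifiability}

We call a model \emph{locally identifiable} if its dimension equals its number of parameters. \citet{SV13} characterize this property for undirected models with one binary hidden variable, and \citet{GKMSS23} study it for products of experts with identically distributed observations. Global results for na\"ive Bayes models follow from Kruskal's uniqueness theorem \citep{AMR09}. \citet{OV23} obtain global results for fully connected discrete RBMs by expanding them into mixtures with $\prod_js_j$ components. \citet{Gu25} recovers the graph when every hidden unit has two visible neighbors that are attached to no other hidden unit.

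\section{Restricted Boltzmann machines on bipartite graphs}\label{sec:model}

An \emph{architecture} $G$ specifies, for each hidden unit $j\in[m]$, a neighborhood $N_j\subseteq[n]$ and a number of states $s_j\geq2$. The joint distributions are
\[
p(x,y)\propto\exp\Big(z_0(x)+\sum_{j}z_{j,y_j}(x)\Big),\qquad y_j\in\{0,\ldots,s_j-1\},
\]
with real additive functions $z_0\in L_{[n]}$ and $z_{jh}\in L_{N_j}$, where $z_{j0}=0$. The model $\RBM_G$ consists of the marginals
\begin{equation}\label{eq:model}
p(x)\propto e^{z_0(x)}\prod_{j\in[m]}\Big(1+\sum_{h=1}^{s_j-1}e^{z_{jh}(x)}\Big).
\end{equation}
We put
\[
d_j=\dim L_{N_j},\qquad c_j=(s_j-1)d_j,\qquad \Ical_j=\{\lambda\in\Ical\colon\lambda\subseteq N_j\},\qquad \Ical_J=\bigcup_{j\in J}\Ical_j .
\]
Unit $j$ has $c_j$ parameters, and the model has $d-1+\sum_jc_j$.

\subsection*{Ranks of a hidden unit}

The differential of the logarithm of the $j$-th expert is the linear map
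\begin{equation}\label{eq:jac}
(\ell_h)_h\in L_{N_j}^{s_j-1}\;\longmapsto\;\frac{\sum_h\ell_h\,e^{z_{jh}}}{1+\sum_he^{z_{jh}}}\in\C^{\Xcal_{N_j}} .
\end{equation}
For $U\subseteq\Ical_j$, let $\rho_j(U)$ be the generic rank of this map followed by $\pi_U$. Clearly $\rho_j(U)\leq\min\{c_j,\dim V_U\}$. The rank at any complex parameter, or at any limit taken after rescaling columns, is a lower bound for $\rho_j(U)$. When a single unit is under discussion we drop the index $j$ from $N_j$, $s_j$, $c_j$ and $\rho_j$.

The next lemma describes \eqref{eq:jac} to first order for very negative biases.

\begin{lemma}\label{lem:first}
Let $v=\prod_{i\in N}v_i(x_i)$, where each $v_i$ is non-constant, has no zeros, and has mean $\bar v_i\neq0$. Let $\ell\in L_N$ and let $\lambda\subseteq N$ be an interaction.
\begin{enumerate}
\item[(i)] The vector $\pi_\lambda(\ell v)$ is tangent at $\pi_\lambda(v)\neq0$ to the cone of decomposable tensors in $V_\lambda$. If it vanishes, then $\ell_i\in\operatorname{span}\{1,1/v_i\}$ for all $i\in\lambda$.
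\item[(ii)] If $\ell=\beta_0+\sum_i\beta_i\bar v_i/v_i$, then $\pi_\lambda(\ell v)=(\beta_0+\sum_{i\in N\setminus\lambda}\beta_i)\,\pi_\lambda(v)$.
\end{enumerate}
In particular, for a binary hidden unit, $\rho(U)$ is at least the largest number of members of $U$ with affinely independent indicator vectors.
\end{lemma}
\begin{proof}
We have $\pi_\lambda(v)=\prod_{i\in\lambda}(v_i-\bar v_i)\prod_{i\in N\setminus\lambda}\bar v_i$, and $\pi_\lambda(\ell_iv)$ is obtained by replacing $v_i$ with $\ell_iv_i$. This gives the tangency and (ii). Reducing the $i$-th tensor factor modulo $v_i-\bar v_i$ shows that $\pi_\lambda(\ell v)=0$ forces $\ell_iv_i\in\operatorname{span}\{v_i,1\}$. For the last claim take $e^z=tv$ in \eqref{eq:jac}, divide by $t$, let $t\to0$, and use (ii).
\end{proof}

\section{Hadamard products and their stabilizers}\label{section:stab}\label{sec:stab}

We need a counterpart for tori of the addition theorem of \citet{Kneser53}. Its upper bound is the expected dimension of \citet{BCK16}. Closely related statements hold for sums in abelian varieties \citep{Debarre95} and for amoebas \citep{DRY20}, and it may be known to specialists in this form. For products of linear spaces see also \citet{ADT25}.

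\begin{proposition}\label{prop:kneser}
Let $Z_1,\ldots,Z_m$ be irreducible subvarieties of a complex algebraic torus $\T$. Let $Z$ be the Zariski closure of their product, and let $H$ be the identity component of $\{g\in\T\colon gZ=Z\}$. Then
\[
\dim Z=\dim H+\sum_{j}\dim(Z_jH/H).
\]
\end{proposition}
\begin{proof}
Passing to $\T/H$, we may assume that the stabilizer of $Z$ is finite. We must show that the product map $\prod_jZ_j\to Z$ is generically finite. Identify all tangent spaces with subspaces of the Lie algebra of $\T$. On a dense open set $O$ of smooth points, the product map is a submersion into the smooth locus of $Z$.

Suppose that its fibers have positive dimension. Let $z$ be in the image of $O$, and let $C\subseteq O$ be an irreducible curve over $z$. Choose $j$ such that the projection $C\to Z_j$ is not constant. At every point of $C$ the tangent space of $Z_j$ is contained in the fixed space $T_zZ$. Hence every invariant one-form $\xi$ that annihilates $T_zZ$ pulls back to zero under this projection.

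On the smooth projective model of $C$, some character of $\T$ pulls back to a function with a zero. The orders of all characters at that point define a non-zero cocharacter $w$, and the residue of $\xi$ there is $\langle\xi,w\rangle$. It follows that $w\in T_zZ$.

There are countably many cocharacters, and each condition $w\in T_zZ$ is closed on the smooth locus of $Z$. So one non-zero $w$ is tangent to $Z$ at all smooth points. Its one-parameter subgroup stabilizes $Z$, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:formula}
For every architecture and all state spaces,
\begin{equation}\label{eq:formula}
\dim\RBM_G=d-1+\min_{\Gamma\subseteq\Ical}f(\Gamma),\qquad f(\Gamma):=\dim V_\Gamma+\sum_{j\in[m]}\rho_j(\Ical_j\setminus\Gamma).
\end{equation}
\end{theorem}
\begin{proof}
Let $\T$ be the quotient of $(\C^*)^\Xcal$ by the subtorus $\exp(L_{[n]})$. Its Lie algebra is $V_\Ical$. Let $Z_j\subseteq\T$ be the Zariski closure of the image of the $j$-th expert. It is irreducible, since the expert is a polynomial in the exponentials of its parameters. Let $Z$ be the closure of the product of the $Z_j$. Real and complex parameters give the same generic Jacobian rank, so $\dim\RBM_G=d-1+\dim Z$.

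The Jacobian of the product has rank at most $\sum_j\rho_j(\Ical_j\setminus\Gamma)$ modulo $V_\Gamma$. Thus $\dim Z\leq f(\Gamma)$ for all $\Gamma$. The relabeling group acts on $\T$ by automorphisms and preserves each $Z_j$. It therefore preserves $Z$ and the group $H$ of Proposition~\ref{prop:kneser}. Hence the Lie algebra of $H$ is $V_\Gamma$ for some $\Gamma\subseteq\Ical$, and the proposition gives $\dim Z=f(\Gamma)$.
\end{proof}

The proof uses only that the experts are irreducible and invariant under relabeling. So \eqref{eq:formula} holds for every discrete undirected graphical model with hidden variables and free positive clique potentials. There one takes an expert for each connected component of the hidden subgraph and for each visible clique.

If the visible units are binary, each $V_\lambda$ is a line and $\rho_j$ is the rank function of a matroid on $\Ical_j$. By the matroid union theorem \citep[see][]{Oxley11}, $\min f$ is then the largest total size of disjoint families $B_j\subseteq\Ical_j$ with $\rho_j(B_j)=|B_j|$.

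\section{Dimension}\label{sec:dim}

We now estimate the ranks $\rho_j$. For a given $\Gamma$ we call $e_j=c_j-\rho_j(\Ical_j\setminus\Gamma)$ the \emph{deficiency} of unit $j$. By Theorem~\ref{thm:formula}, the model is locally identifiable if and only if
\begin{equation}\label{eq:crit}
\sum_je_j\leq\dim V_\Gamma\qquad\text{for all }\Gamma\subseteq\Ical .
\end{equation}

\subsection*{Arbitrary state spaces}

As in \citet{CMS10} and \citet{MM15}, we let a hidden unit degenerate to Hamming balls. Here the balls of different units need not be disjoint.

\begin{lemma}\label{lem:trace}
If $|\Xcal_{N_j}|\geq c_jd_j$, then $\rho_j(U)\geq c_j\dim V_U/|\Xcal_{N_j}|$ for all $U\subseteq\Ical_j$.
\end{lemma}
\begin{proof}
A Hamming ball of radius two in $\Xcal_{N_j}$ has at most $d_j^2$ points. So we can greedily choose $s_j-1$ points $x^h$ at pairwise Hamming distance at least three. Put $z_{jh}(x)=\gamma(3/2-d_H(x,x^h))$ and let $\gamma\to\infty$. The map \eqref{eq:jac} tends to $(\ell_h)\mapsto\sum_h\ell_h\one_{B_h}$, where $B_h$ is the ball of radius one around $x^h$. Its image consists of all functions supported on the $c_j$ points of $\bigcup_hB_h$.

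Let $P$ be the orthogonal projection onto this image. The eigenvalues of $P\pi_UP$ lie in $[0,1]$, so $\rho_j(U)\geq\operatorname{tr}(P\pi_UP)$. The matrix $\pi_U$ commutes with the relabeling group, which is transitive on $\Xcal_{N_j}$. Its diagonal entries are therefore all equal to $\dim V_U/|\Xcal_{N_j}|$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:local}
Suppose that $|\Xcal_{N_j}|>c_jd_j$ for all $j$, and that every pair of distinct visible units $i,i'$ satisfies
\[
\sum_{j\colon i,i'\in N_j}\frac{c_j}{|\Xcal_{N_j}|-c_jd_j}\leq1 .
\]
Then $\RBM_G$ is locally identifiable.
\end{theorem}
\begin{proof}
Fix $\Gamma$ and let $\sigma_j=\dim V_{\Gamma\cap\Ical_j}$. Lemma~\ref{lem:trace} gives $e_j|\Xcal_{N_j}|\leq c_j(d_j+\sigma_j)$. Since $e_j$ is zero or at least one, we obtain $e_j\leq\sigma_jc_j/(|\Xcal_{N_j}|-c_jd_j)$. Sum over $j$. Each $\lambda\in\Gamma$ contains a pair, so $\dim V_\lambda$ appears with total coefficient at most one. This proves \eqref{eq:crit}.
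\end{proof}

For a complete graph the hypothesis holds as soon as $\sum_jc_j\leq|\Xcal|-d\max_jc_j$, while $\sum_jc_j\leq|\Xcal|-d$ is necessary. In this range the packing condition of Theorem~\ref{thm:old} can be dropped, for all state spaces.

\subsection*{Non-binary visible units}

Put $\tau_j=3\lceil\log_2(2s_j-2)\rceil$. We call unit $j$ \emph{regular} if
\begin{enumerate}
\item[(a)] $s_j=2$ and $|N_j|\geq3$, or
\item[(b)] $c_j\sum_{\lambda\subseteq N_j,\,|\lambda|<\tau_j}\dim V_\lambda\leq|\Xcal_{N_j}|$.
\end{enumerate}
If $3\leq r_i\leq r$ for all $i$, then Hoeffding's inequality shows that (b) holds whenever $|N_j|\geq C\log s_j$, with $C$ depending only on $r$.

\begin{theorem}\label{thm:cut}
If $r_i\geq3$ for all $i$ and all hidden units are regular, then
\[
\dim\RBM_G=d-1+\min_{J\subseteq[m]}\Big\{\sum_{\lambda\in\Ical_J}\prod_{i\in\lambda}(r_i-1)+\sum_{j\notin J}c_j\Big\}.
\]
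In particular, the model is locally identifiable if and only if $\sum_{j\in J}c_j\leq\dim V_{\Ical_J}$ for all $J\subseteq[m]$.
\end{theorem}

The minimum is the value of a maximum flow in which unit $j$ supplies at most $c_j$ to the interactions in $\Ical_j$, and $\lambda$ absorbs at most $\dim V_\lambda$. The proof needs two lemmas about a single unit. In both we assume $r_i\geq3$ for all $i$. For a non-empty family $U$ of interactions in $N$, let $A$ be the union of the members of $U$ with at least $\tau$ elements, and let $B=(\bigcup U)\setminus A$.

\begin{lemma}\label{lem:big}
If $A\neq\emptyset$, then $\rho(U)\geq(s-1)\dim L_A$. If $s=2$, then $\rho(U)\geq\dim L_{A\cup B}-|B|$.
\end{lemma}
\begin{proof}
Let $K=s-1$ and $e^{z_h}=t_hv_h$, with generic product functions $v_h=\prod_iv_{hi}$. Divide the $h$-th block of \eqref{eq:jac} by $t_h$ and let $t_2,\ldots,t_K\to0$. Writing $t=t_1$, we obtain
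\begin{equation}\label{eq:two}
(\ell_h)\mapsto\sum_h\ell_hv_h-t\sum_h\ell_hv_hv_1+O(t^2).
\end{equation}

Let $|\lambda|\geq\tau$. We claim that the $2K$ tangent spaces at the decomposable tensors $\pi_\lambda(v_h)$ and $\pi_\lambda(v_hv_1)$ are independent. Split $\lambda$ into three groups of size at least $\log_2(2K)$. In each group the $2K$ tensor factors are linearly independent. Indeed, this is an open condition. For $v_h=v^{2h-1}$, with each $v_i$ vanishing at one state and generic otherwise, it is the independence of $2K$ columns of a Vandermonde matrix with at least $2K$ distinct non-zero nodes. In suitable bases of the three grouped spaces, our tensors are thus $\epsilon_l\otimes\epsilon_l\otimes\epsilon_l$ for $l\in[2K]$. The $l$-th tangent space involves only basis tensors with at least two indices equal to $l$. This proves the claim.

For the first bound, restrict \eqref{eq:two} to $L_A^K$. For the second, restrict it to those $\ell\in L_{A\cup B}$ whose summand for each $i\in B$ lies in a fixed hyperplane of $\C^{\Xcal_i}$ containing $1$ but not $1/v_{1i}$. It suffices to show that the restriction, followed by $\pi_U$, is injective for some small $t$.

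If not, there are kernel vectors of norm one that converge to some $(\ell_h)\neq0$ along a sequence $t\to0$. For $\lambda\in U$ with $|\lambda|\geq\tau$, project \eqref{eq:two} onto each of the $2K$ tangent spaces. In the limit we get $\pi_\lambda(\ell_hv_h)=\pi_\lambda(\ell_hv_hv_1)=0$. As $r_i\geq3$, the functions $1$, $1/v_{hi}$ and $1/(v_{hi}v_{1i})$ are linearly independent. By Lemma~\ref{lem:first}(i), $\ell_h$ does not depend on $x_A$. In the second case we also have $\pi_\lambda(\ell_1v_1)=0$ for all $\lambda\in U$, so by the choice of the hyperplanes $\ell_1$ does not depend on $x_B$. In both cases the $\ell_h$ are constants. Since $\pi_\lambda(v_h)\neq0$, they are zero, which is a contradiction.
\end{proof}

Let $\mu(\lambda)=\dim V_\lambda/|\Xcal_N|$. This is the product measure on subsets of $N$ that includes $i$ with probability $1-1/r_i\geq2/3$. Let $U^\downarrow$ be the family of all subsets of members of $U$. The next lemma has the form of Lemma~\ref{lem:trace}, with $U^\downarrow$ in place of $U$.

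\begin{lemma}\label{lem:down}
A regular unit satisfies $\rho(U)\geq c\,\mu(U^\downarrow)$.
\end{lemma}
\begin{proof}
Let $S\subsetneq N$, and put $a=\dim L_S$ and $b=\dim L_N-a\geq2$. Then
\begin{equation}\label{eq:sub}
\dim L_N\cdot\mu(\{\lambda\colon\lambda\subseteq S\})\leq\frac{a+b}{1+b}\leq\frac{a+2}3 .
\end{equation}

Assume (b), so that the sets with fewer than $\tau$ elements have measure at most $1/c$. If $A=\emptyset$, then $c\mu(U^\downarrow)\leq1\leq\rho(U)$. If $A=N$, then $\rho(U)=c$ by Lemma~\ref{lem:big}. Otherwise apply \eqref{eq:sub} with $S=A$, where $a\geq7$. This gives $c\mu(U^\downarrow)\leq1+(s-1)(a+2)/3\leq(s-1)a\leq\rho(U)$.

Now assume (a), so that $\tau=3$ and $c=\dim L_N\geq2|N|+1$. If $S=A\cup B$ is not all of $N$, then $\rho(U)\geq a-|B|\geq(a+1)/2$, and \eqref{eq:sub} gives the claim. So let $A\cup B=N$. The deficiency $e=c-\rho(U)$ is at most $|B|$, and we may assume $B\neq\emptyset$. We must show that $1-\mu(U^\downarrow)\geq e/c$. No set of at least three elements that meets $B$ lies in $U^\downarrow$.

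If $e\leq2$, the supersets of a fixed triple meeting $B$ give $1-\mu(U^\downarrow)\geq8/27>2/7\geq e/c$. This covers the case $|N|=3$. Indeed, $U$ then contains two pairs, and by Lemma~\ref{lem:first} the kernel of $\ell\mapsto\pi_U(\ell v)$ has dimension at most two.

If $e\geq3$, then $|N|\geq4$, and we fix four elements of $N$, at least two of them in $B$. The sets containing at least three of these four give $1-\mu(U^\downarrow)\geq16/27>1/2>e/c$.
\end{proof}

We use summation by parts in the following form. If $\beta_1\geq\cdots\geq\beta_l>0$ and all partial sums of $\xi_1,\ldots,\xi_l$ are non-negative (positive), then $\sum_j\beta_j\xi_j$ is non-negative (positive).

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Taking $\Gamma=\Ical_J$ in \eqref{eq:formula} gives the upper bound. For the lower bound, let $\Gamma$ be an inclusion-maximal minimizer of $f$. Put $J=\{j\colon\Ical_j\subseteq\Gamma\}$ and write $\rho_j=\rho_j(\Ical_j\setminus\Gamma)$. It suffices to show that $e_j=0$ for all $j\notin J$, since then $f(\Gamma)\geq\dim V_{\Ical_J}+\sum_{j\notin J}c_j$.

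Suppose not, and number the units outside $J$ with $e_j>0$ as $1,\ldots,l$, in order of decreasing $e_j/\rho_j$. Here $\rho_j>0$ by Lemma~\ref{lem:down}. Define
\[
\Fcal_j=\Ical_j\setminus(\Ical_J\cup\Ical_1\cup\cdots\cup\Ical_{j-1}),\qquad u_j=\dim V_{\Fcal_j\setminus\Gamma},\qquad g_j=\dim V_{\Fcal_j\cap\Gamma}.
\]
The families $\Fcal_j$ are disjoint, and each is closed under taking supersets within $N_j$. Under a product measure an increasing and a decreasing event are negatively correlated \citep{Harris60}. Applying this to $\Fcal_j$ and $(\Ical_j\setminus\Gamma)^\downarrow$, and using Lemma~\ref{lem:down}, gives $u_j\leq(u_j+g_j)\rho_j/c_j$. That is,
\begin{equation}\label{eq:harris}
g_j\geq(e_j/\rho_j)\,u_j .
\end{equation}

Adding $\Ical_1\cup\cdots\cup\Ical_h$ to $\Gamma$ strictly increases $f$, by maximality. Hence $\sum_{j\leq h}(u_j-\rho_j)>0$ for $1\leq h\leq l$. Summation by parts and \eqref{eq:harris} now give $\sum_{j\leq l}g_j>\sum_{j\leq l}e_j$.

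Finally, remove all members of $\Fcal_1\cup\cdots\cup\Fcal_l$ from $\Gamma$. The units in $J$ keep rank zero, and those with $e_j=0$ cannot gain rank. So $f$ changes by at most $\sum_{j\leq l}(e_j-g_j)<0$. This contradicts the minimality of $f(\Gamma)$.
\end{proof}

\begin{example}
Take $n$ ternary visible units and attach two binary hidden units to every triple. Then $c_j=7$, a pair absorbs $4$, and a triple absorbs $8$. For $n=4$, any one, two, three or four triples supply $14$, $28$, $42$, $56$ and can absorb $20$, $36$, $48$, $56$. So the model is locally identifiable. For $n=5$, any $t$ triples cover at least $t$ pairs, and the minimum is attained at $J=[m]$. The model has $150$ parameters and dimension $130$, in a simplex of dimension $242$.
\end{example}

\subsection*{Binary units}

When all units are binary, $c_j=|N_j|+1$ and $\dim V_U=|U|$.

\begin{theorem}\label{thm:binary}
Let all units be binary. If $\RBM_G$ is locally identifiable, then $|\Ical_J|\geq\sum_{j\in J}c_j$ for all $J\subseteq[m]$. Conversely, each of the following implies local identifiability.
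\begin{enumerate}
\item[(i)] There are disjoint families $B_j\subseteq\Ical_j$, each consisting of $c_j$ sets with affinely independent indicator vectors.
\item[(ii)] $|\Ical_J|\geq\sum_{j\in J}c_j^2\log_2(2c_j)$ for all $J\subseteq[m]$.
\end{enumerate}
\end{theorem}

By Hall's theorem, the necessary condition is (i) without the affine independence. For (ii) we need another supply of independent families. A \emph{complex} is a family closed under taking subsets.

\begin{lemma}\label{lem:complex}
Let all units be binary, let $\lambda_0\subseteq N$, and let $D$ be a complex of $c$ subsets of $\lambda_0$. If $U=\{\lambda_0\setminus\delta\colon\delta\in D\}$ consists of interactions, then $\rho(U)=c$.
\end{lemma}
\begin{proof}
Take $\Xcal_i=\{0,1\}$ and $e^z=t\prod_ia_i^{x_i}$. Let $\varepsilon_i=-1$ for $i\in\lambda_0$ and $\varepsilon_i=1$ otherwise. The functions $\prod_i\varepsilon_i^{x_i}\prod_{i\in\delta}x_i$, $\delta\in D$, span $V_U$. Put $S=\bigcup D$ and $b=|N\setminus S|$. For $l\geq1$ define
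\[
\zeta_{li}=\frac{\varepsilon_ia_i^l}{1+\varepsilon_ia_i^l},\qquad\nu_l(\delta)=\prod_{i\in\delta}\zeta_{li},\qquad\gamma_l=(-1)^{l-1}\prod_{i\in N}(1+\varepsilon_ia_i^l).
\]
For $\ell=\ell_0+\sum_i\ell_ix_i$ and small $t$, pairing \eqref{eq:jac} with the function indexed by $\delta$ gives
\[
\sum_{l\geq1}t^l\gamma_l\,\nu_l(\delta)\Big(\ell(\zeta_l)+\sum_{i\in\delta}\ell_i(1-\zeta_{li})\Big).
\]
As functions of $a_i$, the $\zeta_{li}$ are linearly independent. Hence, for generic $a$, the vectors $(\zeta_{li})_{l\leq b+1}$ with $i\in N\setminus S$ form a basis together with $(1,\ldots,1)$. So the numbers $\ell_i$, $i\in S$, and $\ell(\zeta_l)$, $l\leq b+1$, are coordinates on $L_N$. In these coordinates the rescaled columns converge, as $t\to0$, to
\[
\one_{i\in\delta}\,\nu_1(\delta)\quad(i\in S),\qquad\nu_1(\delta),\ldots,\nu_{b+1}(\delta).
\]

To see that their determinant is non-zero, put $a_i=q^{\omega_i}$, where the $\omega_i>0$ have distinct subset sums $\omega(\delta)$, and let $q\to0$. Expand along the last $b$ columns. The term that assigns row $\delta_l$ to $\nu_l$, for $2\leq l\leq b+1$, is non-zero exactly when the remaining rows are affinely independent. Its order in $q$ is then
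\[
\sum_{\delta\in D}\omega(\delta)+\sum_{l=2}^{b+1}(l-1)\,\omega(\delta_l).
\]
The complex $D$ contains $\emptyset$ and all singletons of $S$. So the admissible sets $\{\delta_l\}$ are the bases of the dual of its affine matroid. The greedy basis, when sorted, is smallest in every position, and the rearrangement inequality fixes its order. Thus exactly one term has least order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Necessity is \eqref{eq:crit} for $\Gamma=\Ical_J$. Under (i), Lemma~\ref{lem:first} gives $e_j\leq|B_j\cap\Gamma|$, which implies \eqref{eq:crit}.

Assume (ii) and fix $\Gamma$. Put $k_j=|N_j|$ and $q_j=(1+k_j^2)\log_2(2c_j)$. We claim that every $\Fcal\subseteq\Ical_j$ closed under supersets within $N_j$ satisfies
\begin{equation}\label{eq:tree}
|\Fcal\cap\Gamma|\geq(e_j/q_j)(|\Fcal|-k_j).
\end{equation}
The complements in $N_j$ of the members of $\Fcal$ form a complex. Arrange it as a tree, in which the parent of a set is obtained by removing its largest element. Call a node \emph{heavy} if its subtree has at least $c_j$ nodes, and let $h$ be the number of heavy nodes. Each node has at most $k_j$ children, so $|\Fcal|\leq k_j+(1+k_j^2)h$.

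The subtree of a heavy node $\sigma$ contains $\{\sigma\cup\delta\colon\delta\in D\}$ for some complex $D$ of $c_j$ sets disjoint from $\sigma$. By Lemma~\ref{lem:complex}, at least $e_j$ of the corresponding members of $\Fcal$ lie in $\Gamma$. Since $|\delta|\leq\log_2c_j$, each node is used by at most $\log_2(2c_j)$ heavy nodes. Hence $e_jh\leq|\Fcal\cap\Gamma|\log_2(2c_j)$, which proves \eqref{eq:tree}.

Number the units with $e_j>0$ in order of decreasing $e_j/q_j$, and put $\Fcal_j=\Ical_j\setminus(\Ical_1\cup\cdots\cup\Ical_{j-1})$. By (ii), the partial sums of $|\Fcal_j|-k_j-q_j$ are non-negative. Summation by parts and \eqref{eq:tree} give $|\Gamma|\geq\sum_je_j$.
\end{proof}

The gap in Theorem~\ref{thm:binary} would disappear if $\rho(U)=\min\{c,|U|\}$ held for all $U$. This is false.

\begin{example}\label{ex:hexagon}
Let $N=[5]$, $x_i=\pm1$, and $z=w_0+\sum_iw_ix_i$. Let $U$ consist of the six sets $\lambda\cup\{4,5\}$ with $\emptyset\neq\lambda\subsetneq\{1,2,3\}$. The projection $\pi_U$ records the function
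\[
\prod_{x_4,x_5}(1+e^z)^{x_4x_5}=\frac{\cosh y+\cosh(w_4+w_5)}{\cosh y+\cosh(w_4-w_5)},\qquad y=w_0+\sum_{i\leq3}w_ix_i,
\]
up to one scalar on each of the two sets $x_1x_2x_3=\pm1$. On these sets $y=w_0\pm\xi_l$, with $\xi_1+\cdots+\xi_4=0$. The product formula for differences of hyperbolic cosines shows that the cross-ratio of the four numbers $\cosh(w_0+\xi_l)$ is even in $w_0$. So the function has the same cross-ratio on both sets, and $\rho(U)\leq5<6$.
\end{example}

\section{Identifiability}\label{sec:ident}

Let $G^{(i)}$ be the machine obtained by deleting one state of the visible unit $i$. If $r_i=2$, this deletes the unit. Two parametrized machines are \emph{equivalent} if their architectures and their joint distributions $p(x,y)$ agree after permuting the hidden units and the states of each hidden unit.

\begin{theorem}\label{thm:ident}
Suppose that $G^{(i)}$ is locally identifiable for every $i\in[n]$. Then the following holds for all parameters of $G$ outside a closed set of measure zero. Every RBM on $\Xcal$ that has the same visible distribution and at most as many parameters is equivalent to the given one.
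\end{theorem}

Nothing is assumed about the graph or the hidden state spaces of the competing machine. The proof reduces the question to a functional equation of Pexider type.

\begin{proof}
Let $\theta$ be the parameters of the hidden units, and let $z(x)=(z_{jh}(x))_{j,\,h\geq1}$ be the vector of activations at $x$. Let $\Phi(\theta)\in Z\subseteq\T$ be the product of the experts, as in the proof of Theorem~\ref{thm:formula}. Primes refer to a competing architecture. By hypothesis, for generic $\theta$ and all $i$ and $a\in\Xcal_i$:
\begin{quote}
$(\ast)$ If a variation of $\theta$ changes the logarithm of the product of the experts additively on $\{x\colon x_i\neq a\}$, to first order, then it does not change $z(x)$ on that set.
\end{quote}
In particular, $\dim Z=\sum_jc_j$.

\emph{Step 1: a local change of parameters.} There are finitely many competing architectures, and each has $\dim Z'\leq\sum_jc'_j\leq\dim Z$. If $Z'\neq Z$, then $Z\cap Z'$ is a proper subvariety of $Z$. If $Z'=Z$, then $\Phi'$ is generically an immersion, and so every competing hidden unit has at least two neighbors.

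Remove from $Z$ these proper subvarieties, the singular locus, and the closures of the images of the loci where $(\ast)$ fails or where a map $\Phi'$ with $Z'=Z$ is not an immersion. This excludes a closed null set of real $\theta$. Let $\Phi(\theta)=\Phi'(\theta')$ lie in the remainder. Both maps are then local biholomorphisms onto $Z$. So, on a small convex neighborhood, $\theta$ is a biholomorphic function of $\theta'$ with $\Phi(\theta)=\Phi'(\theta')$.

\emph{Step 2: the change is affine.} Let $\alpha=(j,h)$ index a competing activation, let $i\in N_j'$, and let $a\in\Xcal_i$. Denote by $D_{\alpha ia}$ the derivative in the direction that adds $\one_{x_i=a}$ to $z'_\alpha$. By $(\ast)$, we have $D_{\alpha ia}z(x)=0$ whenever $x_i\neq a$. For fixed $x$, these directions span the kernel of $\theta'\mapsto z'(x)$. Hence $z(x)$ is a function of $z'(x)$ alone. Let $M_x$ be its Jacobian matrix, with columns $M_{x,\alpha}$.

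The function $x\mapsto D_{\alpha ia}z(x)=\one_{x_i=a}M_{x,\alpha}$ is additive and vanishes for $x_i\neq a$. It therefore depends only on $x_i$. This holds for every $a$ and for two different neighbors $i$, so $M_x=M$ does not depend on $x$.

If $x$ and $\tilde x$ differ in all entries, then $z'(x)$ and $z'(\tilde x)$ can be varied independently, and $M$ is a function of each of them. So $M$ is constant, and
\[
z(x)=Mz'(x)+b(x),
\]
where $b(x)$ does not depend on $\theta'$. The matrix $M$ is invertible, because the change of parameters is biholomorphic.

\emph{Step 3: the change is a relabeling.} Identify the joint hidden states with the vertices $y\in\Ycal$ of a product of simplices, so that the product of the experts is $F(z)=\sum_{y\in\Ycal}e^{\langle y,z\rangle}$. Put
\[
E_x(z')=\log F(Mz'+b(x))-\log F'(z').
\]
Since $\Phi(\theta)=\Phi'(\theta')$, all derivatives of $x\mapsto E_x(z'(x))$ with respect to $\theta'$ are additive. Given $\alpha$ and $\beta$, choose distinct neighbors $i$ and $k$ of their units. Applying $D_{\alpha ia}D_{\beta k\tilde a}$ shows that
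\[
x\mapsto\one_{x_i=a}\one_{x_k=\tilde a}\,(\partial_\alpha\partial_\beta E_x)(z'(x))
\]
is additive. An additive function with such a support is zero. Thus each $E_x$ is affine, say $E_x(z')=\langle v_x,z'\rangle+\kappa_x$, and
\[
\sum_{y\in\Ycal}e^{\langle y,Mz'+b(x)\rangle}=\sum_{y'\in\Ycal'}e^{\langle y'+v_x,z'\rangle+\kappa_x}.
\]
Exponentials with distinct exponents are linearly independent. So $M^\top\Ycal=\Ycal'+v_x$, and the two sums agree term by term. It follows that $v_x=v$ does not depend on $x$, and that $\phi(y)=M^\top y-v$ satisfies $p(y|x)=p'(\phi(y)|x)$ for all $x$ and $y$.

The map $\phi$ is an affine isomorphism of products of simplices. It matches the maximal simplex faces through a vertex with those through its image. Hence it permutes the factors and the vertices of each factor. Finally, for generic parameters in our neighborhood, a hidden unit is adjacent to $i$ exactly when its conditional distribution depends on $x_i$. So the graphs agree as well.
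\end{proof}

Any of Theorems~\ref{thm:local}, \ref{thm:cut} and~\ref{thm:binary} can be used to verify the hypothesis. It also suffices to verify it with the whole unit $i$ deleted, since $(\ast)$ can be checked for one value of $x_i$ at a time.

\begin{corollary}\label{cor:ident}
The conclusion of Theorem~\ref{thm:ident} holds if $|\Xcal_{N_j}|>2c_jd_j$ for all $j$ and every pair of distinct visible units $i,i'$ satisfies
\[
\sum_{j\colon i,i'\in N_j}\frac{c_j}{|\Xcal_{N_j}|-2c_jd_j}\leq\frac12 .
\]
\end{corollary}
\begin{proof}
Deleting one state at most halves $|\Xcal_{N_j}|$ and does not increase $c_j$ or $d_j$. So Theorem~\ref{thm:local} applies to every $G^{(i)}$.
\end{proof}

\begin{example}
Let all units be binary, and suppose that any two visible units have at most $t\geq2$ common hidden neighbors. Corollary~\ref{cor:ident} applies if every hidden degree $k$ satisfies $2^{k-1}\geq(k+1)(t+k+1)$. This holds for $k\geq\log_2t+\log_2\log_2t+C$, with an absolute constant $C$, whatever the graph. Only the constant can be improved, because $t$ units with a common neighborhood of size $k$ are not locally identifiable unless $2^k\geq(k+1)(t+1)$.
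\end{example}

\section{Discussion}

Theorem~\ref{thm:formula} separates the dimension problem for RBMs into the ranks of single experts and a combinatorial minimization. For non-binary visible units and regular hidden units we have evaluated the result completely. Parameters are lost exactly when some hidden units have more of them than their neighborhoods have interaction dimensions. Theorem~\ref{thm:ident} shows that a small surplus of interactions already makes the whole architecture a function of the generic distribution. This includes the grouping of hidden states into mutually exclusive sets, whose learnability \citet{MM15} describe as mostly open. Our result settles the identifiability part of that question under the stated conditions. It gives neither an algorithm nor a sample size.

Several problems remain. The ranks $\rho_j$ include the dimensions of all na\"ive Bayes models, and we have not determined them for units with many states and few neighbors. Is Hall's condition, without any slack, sufficient for binary machines? Which families besides that of Example~\ref{ex:hexagon} are dependent in the matroid of a binary hidden unit? Can the factor two between Theorem~\ref{thm:local} and Corollary~\ref{cor:ident} be removed on arbitrary graphs?

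\end{document}
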